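\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\NC}{\textsc{NashConv}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Innovative Dynamics Need an Infinite Replay Buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Brown--von Neumann--Nash (BNN) and Smith dynamics converge to the Nash equilibria of every null-stable game. Experience-replay innovative dynamics (ERID) reproduce them from bandit rewards, but only as the buffer size tends to infinity. We ask whether a better protocol factor could keep the convergence guarantee with a buffer of fixed size, and we prove that none can. We allow any update that depends arbitrarily on the last $K$ actions and rewards and analytically on the current policy. For every such rule there is a null-stable normal form game in which the mean dynamics fail to converge. Unless the rule already fails for a single learner, the failure is a periodic orbit. There is also a null-stable two-player zero-sum game with private signals in which, from an open set of initial policies and with probability arbitrarily close to one, the algorithm itself stays away from equilibrium forever. The BNN and Smith dynamics converge globally in all of these games.
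\end{abstract}

\section{Introduction}
Many convergence guarantees in multi-agent reinforcement learning (MARL) come from evolutionary game theory. One shows that an algorithm with small steps follows a known differential equation and then uses the stability theory of that equation. The first example was cross learning, which uses one reward at a time and follows the replicator dynamics~\cite{BS}. These dynamics cycle in zero-sum games. Innovative dynamics such as BNN and Smith instead converge in all null-stable games~\cite{HS}.

Innovative dynamics are nonlinear in the payoffs, so one reward does not give an unbiased step. The ERID algorithm of Zhang, Stella and Barreiro-Gomez~\cite{ERID} therefore applies a protocol factor to averages over the last $K$ rewards. It recovers the BNN or Smith dynamics when $K\to\infty$ and $\alpha K\to0$, where $\alpha$ is the step size. Zhang and Stella~\cite{ZS} later bounded the error caused by noisy payoff estimates in the BNN dynamics. Since the protocol factor is a design choice, one may hope to remove this error at finite $K$, perhaps with dynamics quite different from BNN. \emph{Is there any rule with a buffer of fixed size that converges in all null-stable games?}

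The closest earlier work points towards a positive answer. Hofbauer and Schlag~\cite{HSch} showed that, in cyclic $2\times2$ games, imitation based on two sampled payoffs can keep play near the equilibrium, whereas one sample cannot. The negative results that we know of do not settle the question either. Those of~\cite{HM,MPPS} apply to the BNN dynamics as well, so they must use games that are not null-stable. Those of~\cite{MPP,MPS} hold in zero-sum games but concern particular families of no-regret algorithms. Converse passivity theorems construct a destabilizing game for a non-passive rule: a dynamic game in~\cite{MS}, and recently a static one for higher-order replicator dynamics in~\cite{AGS}. Both find an unstable linearization. For the rules that matter here, the linearization at an interior equilibrium of a null-stable game has purely imaginary spectrum, so a nonlinear argument is needed.

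\textit{Contribution}. We answer the question negatively, for every $K$ and every rule that is analytic in the policy, using two actions and rewards $\pm1$. Theorem~\ref{th:nf} gives a non-convergent orbit in a null-stable normal form game. Theorem~\ref{th:sig} gives a robust failure of the stochastic algorithm in a null-stable two-player zero-sum game with private signals. The starting point is the classical fact that $K$ samples can estimate without bias only polynomials of degree at most $K$~\cite{Hal}. If the resulting dynamics are linear in the payoff, they conserve an energy. If they are not, we show how a game can use the nonlinear terms to sustain an oscillation, even when the same terms damp oscillations in $2\times2$ games.

Section~\ref{sec:prel} defines the games and the rules. Section~\ref{sec:main} constructs the counterexamples. Section~\ref{sec:eval} passes from the dynamics to the algorithm and discusses the scope of the results, and Section~\ref{sec:conc} concludes.

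\subsection{Motivating Example}\label{sec:ex}
A learner plays action $1$, of mean reward $d$, with probability $x$. Otherwise it plays action $0$, of mean reward $0$. Under ERID with either the BNN or the Smith factor, the mean step at $x=1$ is $-\mathbb E[-\bar r]_+$, where $\bar r$ is the average reward in the buffer. This is negative for $0<d<1$ and every finite $K$, so the optimal policy is not a rest point.

The defect can be repaired with $K=2$. Let $(a,r)$ be the newest action and reward, let $r'$ be the previous reward, and update
\begin{equation}\label{eq:ex}
x\leftarrow x+\alpha\,\tfrac{1+r}{2}\,(a-x)(2-r').
\end{equation}
This is cross learning that slows down after a win, in the spirit of~\cite{May,HSch,BV}. Its mean step is $x(1-x)\,d\,(1-xd/2)$, which always favors the better action. We will see that its mean dynamics also converge in Matching Pennies. Nevertheless, by Theorem~\ref{th:sig}, it fails in a two-player zero-sum game with only four decision points.

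\section{Preliminaries}\label{sec:prel}

\subsection{Game Theory}
There are finitely many \emph{learners}. In each round, learner $i$ is called to act with probability $q_i>0$. It then chooses action $1$ with probability $x_i$ and action $0$ otherwise, and observes a reward in $\{-1,1\}$. Action $0$ has mean reward $0$, and action $1$ has mean reward
\begin{equation}\label{eq:game}
d_i(x)=b_i+\sum_j U_{ij}q_jx_j,\qquad U=-U^{T}.
\end{equation}
Such a game is \emph{null-stable}: $\sum_iq_i(x_i-y_i)(d_i(x)-d_i(y))=0$ for all $x,y$. Its Nash equilibria are the zeros of
\[
\NC(x)=\sum_i q_i\big([d_i(x)]_+-x_id_i(x)\big).
\]
We use two realizations of~\eqref{eq:game}.

In a \emph{normal form game}, every learner is a player and $q_i=1$. At the joint action $a$, the reward of player $i$ has mean $a_id_i(a)$. This requires $|d_i(a)|\le1$.

In a \emph{signal game}, two players receive independent private signals and then move once, simultaneously. Player $s\in\{1,2\}$ receives a blank signal with probability $q^{[s]}\ge1/2$, and then has nothing to decide. For each other signal $i$, of probability $q_i$, the player keeps a separate learner, as in tabular MARL. The two rewards sum to zero. Writing $i$ for the signal of player 1 and $j$ for that of player 2, the mean reward of player 1 is $U_{ij}a_ia_j$ if neither is blank. It is $b_ia_i/q^{[2]}$ if only $j$ is blank, $-b_ja_j/q^{[1]}$ if only $i$ is blank, and $0$ if both are. This realizes~\eqref{eq:game} whenever $|U_{ij}|\le1$, $|b_i|\le1/2$, and $U$ vanishes between learners of the same player.

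\subsection{Dynamics and Learning}
A \emph{finite-buffer rule} consists of an integer $K\ge1$ and a function $G(x,\mathcal B)$ of a policy $x\in[0,1]$ and a list $\mathcal B$ of $K$ action--reward pairs. We assume that $G$ is real-analytic in $x$ on $[0,1]$. We also assume $G(0,\cdot)\ge0\ge G(1,\cdot)$, so that small steps preserve $[0,1]$. All learners use the same rule, and the initial buffers are arbitrary. When learner $i$ acts in round $t$, it stores the new pair, discards the oldest one, and updates
\begin{equation}\label{eq:alg}
x_i\leftarrow x_i+\alpha_t\,G(x_i,\mathcal B_i).
\end{equation}
ERID is the case $G=(1-x)\eta_{01}(\mathcal B)-x\,\eta_{10}(\mathcal B)$. Any nonnegative protocol factors $\eta_{01},\eta_{10}$ are allowed, since nothing is assumed about the dependence on the buffer.

Let $f(x,d)$ be the expectation of $G(x,\mathcal B)$ when the $K$ pairs are drawn independently at policy $x$ and payoff $d$. The \emph{mean dynamics} are
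\begin{equation}\label{eq:mean}
\dot x_i=q_i\,f(x_i,d_i(x)).
\end{equation}
The BNN and Smith dynamics also have the form~\eqref{eq:mean}, with
\begin{equation}\label{eq:inn}
f=(1-x)^2[d]_+-x^2[-d]_+\qquad\text{and}\qquad f=(1-x)[d]_+-x[-d]_+,
\end{equation}
respectively. Their guarantee is due to Hofbauer and Sandholm~\cite{HS}. We repeat the argument to cover unequal $q_i$.

\begin{lemma}\label{lem:inn}
In every game~\eqref{eq:game}, all solutions of the BNN and Smith dynamics converge to the set of Nash equilibria.
\end{lemma}
\begin{proof}
Let $S(x,d)=\int_0^df(x,s)\,ds$. The time derivative of $\sum_iq_i^2S(x_i,d_i)$ is
\[
\sum_iq_i\dot x_i\dot d_i+\sum_iq_i^3\,(f\,\partial_xS)(x_i,d_i).
\]
The first sum vanishes because $U=-U^T$. By~\eqref{eq:inn}, each term of the second is nonpositive and vanishes only at a best response. LaSalle's principle applies.
\end{proof}

\section{Finite-buffer Dynamics}\label{sec:main}

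\subsection{Structure of the Mean Dynamics}\label{sec:str}
Call a rule \emph{sound} if $f\not\equiv0$ and $d\,f(x,d)\ge0$ whenever $|d|\le1/2$. Any other rule fails for a single learner facing a constant payoff. Indeed, if $f\equiv0$, nothing moves. If $f(x_0,d)<0<d$ for some $x_0\in(0,1)$, solutions never leave $[0,x_0)$. The case $d<0$ is symmetric.

\begin{lemma}\label{lem:str}
For a sound rule, $f$ is a polynomial in $d$ with analytic coefficients. Its lowest nonzero term $g(x)d^k$ has $k$ odd, $g\ge0$ and $g(0)=g(1)=0$.
\end{lemma}
\begin{proof}
The pairs $(1,r)$ and $(0,r)$ have probabilities $x(1+rd)/2$ and $(1-x)/2$, so $f$ is a polynomial in $d$. Soundness near $d=0$ shows that $k$ is odd and $g\ge0$. For $-1/2\le d<0$ we have $f(0,d)\le0$ by soundness, and $f(0,d)\ge0$ because $G(0,\cdot)\ge0$. The polynomial $f(0,\cdot)$ therefore vanishes identically. The same argument applies at $x=1$.
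\end{proof}

Fix a component $J$ of $\{g>0\}$. On $J$ the function $g$ is nonconstant and has an interior maximum, and
\[
f(x,d)=g(x)\phi(x,d),\qquad \phi(x,d)=d^k+\sum_{n>k}w_n(x)d^n .
\]
Let $\ell$ be the least $n$ with $w_n\not\equiv0$, and let $m\ge\ell$ be the least $n$ with $w_n$ nonconstant. The rule is \emph{separable} if all the $w_n$ are constant. To describe small payoffs, put $\phi^\eps(x,D)=\eps^{-k}\phi(x,\eps D)$ and $f^\eps=g\phi^\eps$. Both are polynomials in $\eps$, and $\phi^0=D^k$.

Now take $p\in J$ and two learners with $q_1=\tau q_2$, where $0<\tau\le1$. Write $\xi=x_1-p$ and $\eta=x_2-p$, and let $d_1=\eps\eta$ and $d_2=-\tau\eps\xi$. This is a biased Matching Pennies game whose only equilibrium is $(p,p)$. In time units of $1/(q_2|\eps|^k)$,
\begin{equation}\label{eq:mp}
\xi'=\pm\tau f^\eps(p+\xi,\eta),\qquad \eta'=\pm f^\eps(p+\eta,-\tau\xi),
\end{equation}
where $\pm$ is the sign of $\eps$. The function
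\[
H^\eps=\tau\int_0^\eta\frac{\phi^\eps(p,v)}{g(p+v)}\,dv-\int_0^\xi\frac{\phi^\eps(p,-\tau v)}{g(p+v)}\,dv
\]
has a strict local minimum at the origin and no other critical point nearby. Along~\eqref{eq:mp},
\begin{equation}\label{eq:dH}
(H^\eps)'=\pm\tau\big[\phi^\eps(p,\eta)\,\phi^\eps(p+\eta,-\tau\xi)-\phi^\eps(p,-\tau\xi)\,\phi^\eps(p+\xi,\eta)\big].
\end{equation}
For a separable rule this vanishes, so closed orbits surround the equilibrium. For the rule~\eqref{eq:ex}, it is negative off the axes and $H^\eps$ is proper on the open square, which proves the convergence claimed in Section~\ref{sec:ex}. It remains to treat sound rules with $k<\ell\le m<\infty$.

\subsection{Finite Buffers in Normal Form Games}

\begin{theorem}\label{th:nf}
For every finite-buffer rule there are a null-stable normal form game and a solution of~\eqref{eq:mean}, starting at a fully mixed policy, along which $\NC$ is bounded away from zero. If the rule is sound, the solution can be chosen nonconstant and periodic.
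\end{theorem}

By Section~\ref{sec:str}, we may assume that the rule is sound and not separable. The plan is to drive single learners with periodic payoffs and then to connect many of them so that they generate these payoffs for one another. A skew-symmetric coupling can do this if the power absorbed by the learners sums to zero in each harmonic. Notation introduced in this subsection is local to it.

Fix $p\in J$ with $g'(p)\ne0$ and $w_\ell(p)\ne0$. For $2\pi$-periodic functions, write $\av{v}$ for the mean, $\hat v_n=\av{ve^{-\ii n\theta}}$ for the Fourier coefficients, and $\|v\|$ for the supremum norm. For $\eps\in[0,1]$ and continuous periodic $v$, consider
\begin{equation}\label{eq:resp}
x'(\theta)=f^\eps\big(x(\theta),b+v(\theta)\big),\qquad x(0)=p,\qquad |b|,\|v\|\le r_0 .
\end{equation}
If $r_0\le1/2$ is small, then $x$ stays near $p$ on $[0,2\pi]$, and $f^\eps(x,D)$ is strictly increasing in $D$ in the relevant range. Hence $x(2\pi)-p$ is strictly increasing in $b$. It is nonpositive at $b=-r_0$ and nonnegative at $b=r_0$. Exactly one $b$ therefore makes $x$ periodic, and we call this $x$ the \emph{response} to $v$. By uniqueness, $b$ and $x$ depend continuously on $(\eps,v)$. Responses are uniformly Lipschitz in $\theta$.

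Let $\nu=3$ if $k=1$, and $\nu=2$ otherwise. Define the \emph{power} $P(v)\in\mathbb R^\nu$ by
\[
P_n(v)=\Re\big(\overline{\hat v_n}\,\hat x_n\big),\qquad 1\le n\le\nu .
\]

\begin{lemma}\label{lem:span}
There are $c\in(0,1)$ and finitely many real trigonometric polynomials $v^s$, with harmonics $1,\dots,\nu$ and $\|v^s\|\le r_0/2$, with the following property. For all small $\eps>0$, the nonnegative combinations of the vectors $P(v^s)$ fill $\mathbb R^\nu$, and every response satisfies $|\hat x_n|\ge c$ for $1\le n\le\nu$.
\end{lemma}
\begin{proof}
Consider the group of the four maps $u(\theta)\mapsto\pm u(\pm\theta)$. Suppose that it multiplies functions $Y(u)\in\mathbb R^{\nu-1}$ and $T(u)\in\mathbb R$ by two different nontrivial characters. Suppose also that the components of $Y$ are linearly independent and that $T\not\equiv0$. Then the values of $(Y,T)$ span $\mathbb R^\nu$ and sum to zero over each group orbit, so finitely many of them span $\mathbb R^\nu$ positively. This property survives small perturbations and invertible linear maps. We identify such $Y$ and $T$ as the leading terms of $P$ in suitable coordinates. Let $X$ solve $X'=g(X)$, $X(0)=p$.

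\emph{Case $k=1$.} Take $v=ru'$, where $u$ has harmonics $1,2,3$ and $r>0$ is small. At $\eps=0$ we have $b=0$ and $x=X(r(u-u(0)))$. Taylor expansion gives $\hat x_n=rg(p)\hat u_n+O(r^2)$ and
\[
P_n=\tfrac12r^3g(p)g'(p)\,Y_n+O(r^4),\qquad Y_n=n\Im\big(\overline{\hat u_n}\,\widehat{(u^2)}_n\big).
\]
Here $Y_3=6\Im(\hat u_1\hat u_2\overline{\hat u_3})$, while $Y_2=2\Im(\hat u_1^2\overline{\hat u_2})$ when $\hat u_3=0$. Thus $Y=(Y_2,Y_3)$ has independent components.

For $\eps>0$, Parseval's identity gives $2\sum_nP_n=\av{(x-\av x)(b+v)}$, and~\eqref{eq:resp} gives
\[
b+v=x'/g(x)-\eps^{\ell-1}w_\ell(x)(b+v)^\ell+O(\eps^\ell).
\]
The term $(x-\av x)x'/g(x)$ is the derivative of a periodic function. Hence
\[
\lim_{\eps\to0}2\eps^{1-\ell}\sum_nP_n=-r^{\ell+1}g(p)w_\ell(p)\,T+O(r^{\ell+2}),\qquad T=\av{u\,(u')^\ell}.
\]
Let $n\in\{2,3\}$ have the parity of $\ell$, and take $u=\sin\theta+z\cos n\theta$. Integration by parts shows that $dT/dz=(1-n^2)\av{\cos n\theta\,\cos^\ell\theta}\ne0$ at $z=0$, so $T\not\equiv0$. Negation and time reversal both change the sign of $Y$. They multiply $T$ by $(-1)^{\ell+1}$ and $(-1)^\ell$, respectively. We may therefore choose finitely many $u$ as above, and perturb them so that $\hat u_1\hat u_2\hat u_3\ne0$. Fixing $r$ small and then taking $\eps$ small proves the claim.

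\emph{Case $k\ge3$.} It suffices to work at $\eps=0$. Take $v=ru$, where $u$ has harmonics $1,2$. Put $D=a+u$, with the constant $a$ determined by $\av{D^k}=0$. Then $b=ra$ and $x=X(r^k\int_0^\theta D^k)$, so
\[
P_2=\tfrac12r^{k+1}g(p)\,Y+O(r^{2k+1}),\qquad Y=\Im\big(\overline{\hat u_2}\,\widehat{(D^k)}_2\big).
\]
By Parseval's identity and integration by parts,
\[
2(P_1+4P_2)=\av{x'v'}=-\frac{r^{2k+1}}{k+1}\big(g(p)g'(p)\,T+O(r^k)\big),\qquad T=\av{D^{2k+1}}.
\]
Negation changes only the sign of $T$, and time reversal only that of $Y$. Let $c_n=\av{\cos^{k-1}\theta\,\cos n\theta}$, so that $c_2/c_0=\frac{k-1}{k+1}$ and $c_4/c_2=\frac{k-3}{k+3}$. For $u=\cos\theta+z\cos(2\theta+\pi/4)$, expansion in $z$ gives $a=-zc_2/(\sqrt2c_0)+O(z^2)$ and
\[
Y=\frac{kz^2}{4}\Big(\frac{c_2^2}{c_0}-c_4\Big)+O(z^3),\qquad
T=\frac{(2k+1)\av{\cos^{2k}\theta}}{\sqrt2\,(k+1)}\,z+O(z^2).
\]
Both are nonzero for small $z\ne0$, and we use the four images of this $u$. For small $r$, both $P_2$ and $P_1=-4P_2+O(r^{2k+1})$ are nonzero, so $\hat x_1\hat x_2\ne0$.
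\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nf}]
Fix a small $\eps\le c^3/100$ for which Lemma~\ref{lem:span} holds.

\emph{Step 1: balancing the power.} Choose $\lambda_s>0$ with $\sum_s\lambda_sP(v^s)=0$. Label the inputs so that the matrix $A$ with columns $P(v^1),\dots,P(v^\nu)$ is invertible. For $y\in[-R,R]^\nu$, put $t_s=\Lambda\lambda_s+y_s$, with $y_s=0$ for $s>\nu$. Here $R$ and $\Lambda>R/\min_s\lambda_s$ are chosen below.

A \emph{group} is a pair $\gamma=(s,e)$ with $e$ an integer and $0\le e<\Lambda\lambda_s+R$. Let $Q$ be the number of groups. Give group $\gamma$ the input
\[
v_\gamma=\min\{1,[t_s-e]_+\}\,v^s ,
\]
which is continuous in $y$. For each $s$, exactly $\lfloor t_s\rfloor$ groups receive $v^s$, and at most one other group receives a nonzero input. Hence $\sum_\gamma P(v_\gamma)-Ay$ is bounded independently of $y$, $R$ and $\Lambda$.

For a continuous periodic perturbation $h=(h_\gamma)$, let $x_\gamma$ be the response to $v_\gamma+h_\gamma$, with constant $b_\gamma$. Let $V_n,X_n\in\mathbb C^Q$ collect the $n$-th Fourier coefficients of the $v_\gamma$ and of the $x_\gamma$. Put $\Pi_n=\Re(X_n^*V_n)$, so that $\Pi=\sum_\gamma P(v_\gamma)$ when $h=0$. Choose $R$ large, and then $\Lambda$ so large that at least half of the groups always receive a full input. By continuity and compactness in $y$, there is $\delta\in(0,r_0/2]$ such that
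\begin{equation}\label{eq:box}
y-A^{-1}\Pi\in[-R,R]^\nu,\qquad |X_n|^2\ge c^2Q/4
\end{equation}
for all $y$, all $\|h\|\le\delta$ and all $n\le\nu$.

\emph{Step 2: closing the loop.} The matrices
\[
B_n=\frac{V_nX_n^*-X_nV_n^*}{|X_n|^2}-\ii\,\Im(X_n^*V_n)\frac{X_nX_n^*}{|X_n|^4}
\]
are skew-Hermitian and satisfy $B_nX_n=V_n-\Pi_nX_n/|X_n|^2$. By~\eqref{eq:box}, their entries have modulus at most $16/(c^3Q)$. For an integer $N$, put $\theta_j=2\pi j/N$ and $x=(x_\gamma)$, and define
\[
S_n(\theta)=\frac1N\sum_{j=1}^{N}x(\theta+\theta_j)e^{-\ii n\theta_j},\qquad
\tilde h(\theta)=2\Re\sum_{n=1}^\nu B_n\big(S_n(\theta)-X_ne^{\ii n\theta}\big).
\]
The function $S_n(\theta)$ is a Riemann sum for $X_ne^{\ii n\theta}$. Since responses are uniformly Lipschitz, so are the functions $\tilde h$, and $\|\tilde h\|=O(1/N)$ uniformly in $(y,h)$.

For large $N$, the map $(y,h)\mapsto(y-A^{-1}\Pi,\tilde h)$ therefore sends $[-R,R]^\nu\times\{\|h\|\le\delta\}$ continuously into a compact subset of itself. By Schauder's theorem it has a fixed point. There $\Pi=0$, so $B_nX_n=V_n$, and $h=\tilde h$ becomes
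\begin{equation}\label{eq:loop}
2\Re\sum_n(B_nS_n)_\gamma=v_\gamma+h_\gamma .
\end{equation}

\emph{Step 3: the game.} Replace each group by a ring of $N$ players $(\gamma,j)$, and set
\[
U_{(\gamma,j),(\gamma',j')}=\frac{2\eps}{N}\Re\sum_{n=1}^\nu(B_n)_{\gamma\gamma'}\,e^{\ii n(\theta_j-\theta_{j'})},\qquad b_{(\gamma,j)}=\eps b_\gamma .
\]
The matrix $U$ is skew-symmetric because each $B_n$ is skew-Hermitian. Consider the rotating wave $x_{(\gamma,j)}(t)=x_\gamma(\eps^kt+\theta_j)$. By~\eqref{eq:loop}, along this wave
\[
d_{(\gamma,j)}=\eps\,(b_\gamma+v_\gamma+h_\gamma)(\eps^kt+\theta_j).
\]
By~\eqref{eq:resp}, the wave solves~\eqref{eq:mean}. These payoffs have modulus at most $\eps$, and the absolute row sums of $U$ are at most $96\eps/c^3$. So $|d_i(a)|\le1$ at every joint action, as required.

The orbit is periodic, fully mixed and nonconstant. A fully mixed equilibrium has $d=0$ and is a rest point, so the orbit contains none. By compactness, $\NC$ has a positive minimum on it.
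\end{proof}

\subsection{Finite Buffers in Signal Games}
The orbit in Theorem~\ref{th:nf} need not be stable. In signal games we obtain a failure that survives both perturbations of the initial policy and sampling noise.

\begin{theorem}\label{th:sig}
For every finite-buffer rule there are a signal game, a nonempty open set of fully mixed initial policies, and $c>0$ such that the following hold from every policy in this set.
\begin{enumerate}
\item[(a)] The mean dynamics satisfy $\NC\ge c$ at all times.
\item[(b)] For every $\delta>0$ there is $\kappa>0$ such that, for all nonincreasing step sizes with $\sum_t\alpha_t^2\le\kappa$, the algorithm~\eqref{eq:alg} satisfies
\[
\Pr\big(\NC(x(t))\ge c\text{ for all }t\big)\ge1-\delta .
\]
\end{enumerate}
If $\partial_df(\cdot,0)\not\equiv0$, the game has at most four learners.
\end{theorem}

Part (b) covers, for example, $\alpha_t=(t+t_0)^{-a}$ with $1/2<a\le1$ and $t_0$ large. We prove (a) here and (b) in Section~\ref{sec:stoch}.

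Let $\Phi_t$ be the flow of~\eqref{eq:mean}. A \emph{trap} is a nonempty relatively open set $\mathcal O$ of policies such that, for some $L>0$,
\[
\Phi_t(\overline{\mathcal O})\subset\mathcal O\quad(L\le t\le2L),\qquad
\NC>0\text{ on }\Phi_t(\overline{\mathcal O})\quad(0\le t\le2L).
\]
By iteration and compactness, (a) holds on any trap. For a sound rule every equilibrium is a rest point, so the second condition need only be checked at $t=0$.

Our traps are built by averaging (see, e.g.,~\cite{SVM}) around the orbits of~\eqref{eq:mp} with $\eps=0$ and $\tau=1$, which we call the \emph{clock}:
\begin{equation}\label{eq:clock}
\xi'=g(p+\xi)\,\eta^k,\qquad \eta'=-g(p+\eta)\,\xi^k .
\end{equation}
Here $p$ is any point of $J$ with $g'(p)\ne0$. Put
\[
V(v)=\int_0^v\frac{u^k}{g(p+u)}\,du,\qquad \psi(v)=\int_0^v\frac{k\,u^{k-1}}{g(p+u)}\,du .
\]
For small $h>0$, the curve $V(\xi)+V(\eta)=h$ is a periodic orbit. Time averages over it, written $\av{\cdot}_h$, are smooth in $h$. They are invariant under exchanging $\xi$ and $\eta$, since this exchange reverses time.

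\begin{lemma}\label{lem:clock}
For small $h>0$ we have $\av{\eta^k}_h=\av{\psi(\xi)\eta^k}_h=0$. Moreover, put
\[
R(h)=\frac{\av{\eta^\ell}_h}{\av{\eta^{k-1}}_h},\qquad C(h)=\av{\psi(\xi)\,(\eta^\ell-R(h)\eta^{k-1})}_h .
\]
There is a small $h_0>0$ at which $R$, $R'$ and $C$ are all nonzero.
\end{lemma}
\begin{proof}
Let $v_-(e)<0<v_+(e)$ solve $V(v)=e$. Then $v_\pm=\omega(\pm z)$, where $z=e^{1/(k+1)}$ and $\omega(z)=\omega_1z+\omega_2z^2+\cdots$ is analytic. We have $\omega_1>0$, and $\omega_2\ne0$ because $g'(p)\ne0$. For a function $A$, define
\[
[A](e)=A(v_+)/v_+^k-A(v_-)/v_-^k .
\]
In each quadrant, $e=V(\eta)$ runs once through $(0,h)$, at speed $|\xi\eta|^k$. Summing over the quadrants gives
\begin{equation}\label{eq:conv}
\oint A(\xi)B(\eta)\,dt=\int_0^h[A](h-e)\,[B](e)\,de .
\end{equation}
Since $[v^k]=0$, the first claim follows. Next, $[1]$ and $[v^{k-1}]$ are positive, and for $n>k$,
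\begin{equation}\label{eq:order}
[v^n]=v_+^{n-k}-v_-^{n-k}\quad\text{has exact order}\quad
\begin{cases}z^{n-k},& n\text{ even},\\ z^{n-k+1},& n\text{ odd}.\end{cases}
\end{equation}
Also $[\psi]\ne0$ for small $e>0$, because $\psi(v)/v^k=\int_0^1ks^{k-1}/g(p+sv)\,ds$ is strictly monotone near $0$.

The ratios $A_0=[\psi]/[1]$ and $B_0=[v^\ell]/[v^{k-1}]$ are thus meromorphic in $z$, not identically zero, and tend to $0$ with $z$. So both are strictly monotone for small $e>0$. Let $\mu$ be the probability measure on $(0,h)$ with density proportional to $[1](h-e)\,[v^{k-1}](e)$. By~\eqref{eq:conv}, $R(h)$ is the $\mu$-mean of $B_0$, and $C(h)$ is a positive multiple of the $\mu$-covariance of $A_0(h-e)$ and $B_0(e)$. This covariance is nonzero, since both functions are strictly monotone. Finally, $R(h)\ne0$ and $R(h)\to0$ as $h\to0$, so $R'\ne0$ at arbitrarily small points.
\end{proof}

We first dispose of the rules that already fail with two learners.

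\begin{lemma}\label{lem:two}
If $m$ is odd, or if $w_m'>0$ somewhere in $J$, then some signal game with two learners has a trap.
\end{lemma}
\begin{proof}
Choose $p$ with $g'(p)\ne0$ and $w_m'(p)\ne0$, taking $w_m'(p)>0$ if $m$ is even. Use the game~\eqref{eq:mp} with $q_2=1/2$. With $\tilde w(v)=w_m(p+v)-w_m(p)$, equation~\eqref{eq:dH} becomes
\[
(H^\eps)'=(\pm1)^m|\eps|^{m-k}\tau^{k+1}\big(E+O(\eps)\big),\qquad
E=\xi^k\tilde w(\xi)\,\eta^m+(-1)^m\tau^{m-k}\,\eta^k\tilde w(\eta)\,\xi^m .
\]
Fix a small $h>0$, and let $\Gamma$ be the orbit $H^0=\tau^kh$ of the limiting system at $\eps=0$. If $m$ is even, both terms of $E$ are nonnegative, and $E$ has positive mean on $\Gamma$.

Suppose that $m$ is odd. As in~\eqref{eq:conv}, the mean of $A(\xi)B(\eta)$ on $\Gamma$ is proportional to $\int_0^h[A](h-e)[B](\tau^{k-1}e)\,de$. Put $r=\tau^{(k-1)/(k+1)}$. The function $[v^k\tilde w]$ has exact order $z$. Together with~\eqref{eq:order}, this shows that the first term of $E$ gives an integrand of constant sign and an integral of exact order $r^{m-k+1}$ as $\tau\to0$. The second term gives $O(\tau^{m-k}r)$. Since $\tau/r\to0$, the mean of $E$ is nonzero for small $\tau$. Fix such a $\tau$, and choose the sign of $\eps$ so that $(\pm1)^mE$ has positive mean.

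In either case, choose $L$ so that the integral of $(\pm1)^mE$ along $\Gamma$ is positive over every time interval of length in $[L,2L]$. Let $\mathcal O$ be the exterior of the closed curve $H^\eps=\tau^kh$. For small $|\eps|$, a solution that meets this curve during $[0,2L]$ stays close to a motion along $\Gamma$ throughout $[0,2L]$. It then satisfies $H^\eps(t)>H^\eps(0)$ for $t\in[L,2L]$. Any other solution from $\mathcal O$ remains in $\mathcal O$ during $[0,2L]$. The only equilibrium lies inside the curve, so $\mathcal O$ is a trap.
\end{proof}

In the remaining case, $m$ is even and $w_m'\le0$ on $J$. These rules, which include~\eqref{eq:ex}, damp the clock. We add slow learners that observe the clock and return energy to it.

A \emph{follower} is a pair of small numbers $(b,\beta)$ and a smooth function $\chi$, defined near $h_0$ with values in $J$, such that $F(h,x)=\av{f(x,b+\beta\eta)}_h$ satisfies
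\[
F(h,\chi(h))=0,\qquad \partial_xF(h,\chi(h))<0 .
\]
Thus a slow learner with payoff $b+\beta\eta$ settles at $\chi(h)$. Its \emph{work} is
\[
W(h)=\beta\,\av{\psi(\xi)\,f(\chi(h),b+\beta\eta)}_h .
\]

\begin{lemma}\label{lem:fol}
Let $m$ be even and $w_m'\le0$ on $J$. There are two followers, with arbitrarily small parameters $(b,\beta)$, and nonzero reals $c_1,c_2$ such that $c_1W_1+c_2W_2$ vanishes at $h_0$ and has negative derivative there.
\end{lemma}
\begin{proof}
It suffices to find two followers with $W(h_0)\ne0$ and different values of $W'(h_0)/W(h_0)$. Take any $x_0\in J$ at which $g'$, $w_\ell$ and $w_m'$ are nonzero.

At $\beta=0$, the equation $\av{\phi^\beta(x,a+\eta)}_h=0$ has the solution $a=0$, by Lemma~\ref{lem:clock}. Its derivative in $a$ there is $k\av{\eta^{k-1}}_h>0$. So it has a smooth solution $a(h,x,\beta)$ near $(h_0,x_0,0)$, with
\[
a=-\beta^{\ell-k}\Big(\frac{w_\ell(x)R(h)}{k}+O(\beta)\Big),\qquad
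\partial_xa=-\beta^{m-k}\Big(\frac{w_m'(x)\av{\eta^m}_h}{k\av{\eta^{k-1}}_h}+O(\beta)\Big).
\]
Here and below, the remainders are $\beta$ times smooth functions of $(h,x,\beta)$.

For small $\beta>0$, set $b=\beta a(h_0,x_0,\beta)$ and define $\chi$ by $a(h,\chi(h),\beta)=b/\beta$, $\chi(h_0)=x_0$. Along $\chi$ we have $F=0$ and
\[
\partial_xF=\beta^mg\,\big(w_m'\av{\eta^m}_h+O(\beta)\big)<0,
\]
so this is a follower. Substituting the expansion of $a$ and using $\av{\psi(\xi)\eta^k}_h=0$, we obtain
\[
W=\beta^{\ell+1}\big((gw_\ell)(\chi)\,C+O(\beta)\big),\qquad
\chi'=-\beta^{\ell-m}\Big(\frac{w_\ell\,R'\,\av{\eta^{k-1}}_h}{w_m'\,\av{\eta^m}_h}+O(\beta)\Big).
\]
In particular $W(h_0)\ne0$, and at $h_0$,
\[
\frac{W'}{W}=\frac{C'}{C}+\frac{(gw_\ell)'}{gw_\ell}(x_0)\,\chi'+O\big(\beta(1+|\chi'|)\big).
\]
If $\ell<m$, then $w_\ell$ is constant and $|W'/W|\to\infty$ as $\beta\to0$. Two values of $\beta$ then suffice. If $\ell=m$, then as $\beta\to0$,
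\[
\frac{W'}{W}\longrightarrow\frac{C'}{C}-\frac{R'}{R}\Big(1+\frac{g'w_m}{g\,w_m'}(x_0)\Big).
\]
Two values of $x_0$ then suffice, unless $g'w_m=\lambda\,g\,w_m'$ on $J$ for a constant $\lambda\ne0$.

This identity is impossible. Its right side does not change sign, while $g'$ changes sign at a maximum of $g$. So $w_m$ would vanish at that maximum, and the left side would vanish there to higher order than the right side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sig}(a)]
Section~\ref{sec:str} gives a conserved quantity when $f\equiv0$ or the rule is separable, and a trap for the other unsound rules. By Lemma~\ref{lem:two}, only the case of Lemma~\ref{lem:fol} remains.

\emph{The game.} Let $\rho>0$ be small, and let $0<\eps\le\rho^3$ be the reciprocal of an integer. Put $n=\eps^{1-k}$. Give each player one clock learner of probability $1/4$, with policies $p+\xi$ for player 1 and $p+\eta$ for player 2. The entry of $U$ from the first to the second is $4\eps$.

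For each of the two followers $\sigma=1,2$, put $\lambda_\sigma=\sqrt{|c_\sigma|}$ and add $n$ learners, each of probability $\rho\lambda_\sigma\eps^k/4$. Assign them to player 1 if $c_\sigma>0$, and to player 2 otherwise. Their total probability is $O(\rho\eps)$. If $k=1$, there are four learners in all.

An added learner $i$ inherits the data $\beta_i,c_i,\lambda_i,\chi_i,F_i$ of its follower, whose constant $b$ we denote by $\bar b_i$. It interacts only with the opposing clock learner $j$, through $U_{ij}=4\beta_i$. For $s=1,2$, let $y_s=\frac1n\sum\lambda_i\beta_ix_i$, summed over the added learners of player $s$. Choose the constants in~\eqref{eq:game} so that, in time units of $4/\eps^k$, the mean dynamics are
\begin{align*}
\xi'&=f^\eps(p+\xi,\ \eta-\rho y_2), & x_i'&=\rho\lambda_i\,f(x_i,\bar b_i+\beta_i\eta)\quad\text{(player 1)},\\
\eta'&=f^\eps(p+\eta,\ -\xi-\rho y_1), & x_i'&=\rho\lambda_i\,f(x_i,\bar b_i+\beta_i\xi)\quad\text{(player 2)}.
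\end{align*}
All entries of $U$ and all constants are small, so this is a signal game.

\emph{The energy.} For $(\xi,\eta)$ in a fixed neighborhood of the clock orbit $h_0$, define
\[
H=\int_0^\xi\frac{(v+\rho y_1)^k}{g(p+v)}\,dv+\int_0^\eta\frac{(v-\rho y_2)^k}{g(p+v)}\,dv .
\]
The contributions of $\xi'$ and $\eta'$ to $H'$ cancel up to $O(\eps)$. Since $y_s'=O(\rho)$,
\[
H'=\rho\,\psi(\xi)\,y_1'-\rho\,\psi(\eta)\,y_2'+O(\rho^3).
\]
All estimates are uniform in $n$, because the $y_s$ are averages. Freeze the $x_i$ and average over a clock orbit. By the symmetry between $\xi$ and $\eta$, the leading part of $H'$ has mean $\rho^2\,\overline W(h,x)$, where
\[
\overline W(h,x)=\frac1n\sum_ic_i\beta_i\,\av{\psi(\xi)f(x_i,\bar b_i+\beta_i\eta)}_h .
\]
When $x_i=\chi_i(h)$ for all $i$, this equals $c_1W_1(h)+c_2W_2(h)$.

\emph{The trap.} Consider the region $|h-h_0|\le\delta_1$, $|x_i-\chi_i(h)|\le\delta_2$. By Lemma~\ref{lem:fol}, we can choose $\delta_1$ and then $\delta_2$, independently of $\rho$ and $n$, so that on this region
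\begin{itemize}
\item $\overline W$ is positive when $h=h_0-\delta_1$ and negative when $h=h_0+\delta_1$;
\item $F_i$ is positive when $x_i=\chi_i(h)-\delta_2$ and negative when $x_i=\chi_i(h)+\delta_2$.
\end{itemize}
These quantities stay uniformly bounded away from zero within a fixed margin of the respective faces. Let
\[
\mathcal O=\{\,|H-h_0|<\delta_1,\ \ |x_i-\chi_i(H)|<\delta_2\text{ for all }i\,\}.
\]
Start in $\overline{\mathcal O}$ and put $h=H(0)$. Fix $L$. During $[0,2L]$, each $x_i$ changes by $O(\rho)$ and $H$ changes by $O(\rho^2)$, while $(\xi,\eta)$ stays within $O(\rho)$ of a motion along the clock orbit $h$. Averages of such a motion over a time $t\ge L$ differ from $\av{\cdot}_h$ by $O(1/L)$. For $t\in[L,2L]$, the changes over $[0,t]$ are therefore
\begin{align*}
\Delta H&=\rho^2t\,\big(\overline W(h,x(0))+O(1/L)+o(1)\big),\\
\Delta\big(x_i-\chi_i(H)\big)&=\rho\,t\,\big(\lambda_iF_i(h,x_i(0))+O(1/L)+o(1)\big),
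\end{align*}
where $o(1)\to0$ uniformly as $\rho\to0$.

Take $L$ large and then $\rho$ small. Each of the quantities $H$ and $x_i-\chi_i(H)$ moves strictly inward if it starts within the margin of an endpoint of its interval. Otherwise it moves too little to reach an endpoint. Hence $\Phi_t(\overline{\mathcal O})\subset\mathcal O$ for $t\in[L,2L]$.

On $\overline{\mathcal O}$ both clock learners are fully mixed. Their payoffs vanish together only if $(\xi,\eta)=O(\rho)$, which does not occur there. So $\overline{\mathcal O}$ contains no equilibrium, and $\mathcal O$ is a trap.
\end{proof}

\section{Evaluation}\label{sec:eval}

\subsection{Comparison of the Algorithm with Its Dynamics}\label{sec:stoch}
To pass from~\eqref{eq:mean} to~\eqref{eq:alg}, we must handle the overlap between successive buffers. We use the standard Poisson equation method~\cite{BMP}.

\begin{lemma}\label{lem:sa}
Fix a rule, a game and a $C^2$ function $\varphi$ of the policies. Let $\mathcal V$ be the vector field of~\eqref{eq:mean}. For nonincreasing steps with $\sum_t\alpha_t^2\le\kappa$ and $\kappa$ small, uniformly in the initial state,
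\[
\mathbb E\sup_n\Big|\varphi(x(n))-\varphi(x(0))-\sum_{t<n}\alpha_t\,(\nabla\varphi\cdot\mathcal V)(x(t))\Big|=O(\sqrt\kappa).
\]
\end{lemma}
\begin{proof}
Fix a learner $i$. Let $\mathcal P$ be the Markov operator that inserts into its buffer a fresh pair drawn at the policy profile $x$. Then $\mathcal P^KG=f$. So $Z(x,\mathcal B)=\sum_{s=1}^K(\mathcal P^sG-f)$ satisfies $Z-\mathcal PZ=\mathcal PG-f$. The function $Z$ is bounded and Lipschitz in $x$. If $\iota_t$ indicates that $i$ acts in round $t$, then
\[
\zeta_t=\iota_t\,G(x_i(t),\mathcal B_i(t+1))-\mathcal V_i(x(t))+Z(x(t),\mathcal B_i(t+1))-Z(x(t),\mathcal B_i(t))
\]
is a bounded martingale difference.

By Taylor's formula, the quantity to be estimated is $O(\kappa)$ plus a sum over learners of two kinds of terms. The martingale $\sum_t\alpha_t\,\partial_i\varphi(x(t))\,\zeta_t$ has expected supremum $O(\sqrt\kappa)$, by Doob's inequality. The terms containing $Z$ total $O(\alpha_0+\kappa)$ after summation by parts, because the steps are nonincreasing and $|x(t+1)-x(t)|=O(\alpha_t)$.
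\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sig}(b)]
Suppose first that part (a) provided a trap $\mathcal O$. Apply Lemma~\ref{lem:sa} to each coordinate. By Markov's inequality, with probability at least $1-\delta$ all the suprema are $O(\sqrt\kappa/\delta)$.

Split time into consecutive blocks whose step sizes sum to a number in $[L,2L]$. If $\sum_t\alpha_t<\infty$, the last block may have a smaller sum. By Gr\"onwall's inequality, the iterates in every block stay within $O(\sqrt\kappa/\delta)$ of the solution of~\eqref{eq:mean} from the first iterate of that block. The set $\Phi_{[L,2L]}(\overline{\mathcal O})$ is a compact subset of $\mathcal O$. For small $\kappa$, induction then shows that every block starts in $\mathcal O$. All iterates are therefore close to the compact set $\Phi_{[0,2L]}(\overline{\mathcal O})$, on which $\NC$ is positive. Take $c$ to be half of its minimum there.

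For a separable rule, take an annulus between two closed orbits of~\eqref{eq:mp}, and start in a thinner annulus inside it. Apply Lemma~\ref{lem:sa} to a function $\varphi$ that equals $H^\eps$ near the larger annulus. There $\nabla\varphi\cdot\mathcal V=0$. So, for small $\kappa$ and with probability at least $1-\delta$, the value of $H^\eps$ never changes enough for the iterates to leave. If $f\equiv0$, the same argument applies with $\varphi(x)=x$.
\end{proof}

\subsection{Comparison with Innovative Dynamics}
The proofs of Theorems~\ref{th:nf} and~\ref{th:sig}(a) use the buffer only to show that $f$ is analytic. They apply unchanged to every real-analytic $f$ on $[0,1]\times[-1,1]$ with $f(0,\cdot)\ge0\ge f(1,\cdot)$. This includes the adjusted replicator dynamics $f=x(1-x)d/(2+xd)$ of~\cite{May}. Analyticity cannot be weakened to smoothness. Replacing $[s]_+$ in the Smith dynamics by $e^{-1/s}\mathbf 1_{s>0}$ gives $C^\infty$ dynamics to which the proof of Lemma~\ref{lem:inn} still applies. A failure of analyticity, such as the kink in~\eqref{eq:inn}, is thus necessary for convergence in all null-stable games, and averaging over a finite buffer always removes it.

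The results concern exact convergence of one fixed rule. The game and the constant $c$ depend on the rule, and we give no lower bound on $c$. There is therefore no conflict with the limit $K\to\infty$ in~\cite{ERID}, or with algorithms that reduce a regularization parameter over time~\cite{CLWZ}. Theorem~\ref{th:sig} uses signals of unequal probability together with a common step size, whereas Theorem~\ref{th:nf} lets all learners move at the same rate. Neither theorem covers stateless two-player games with many actions.

\section{Conclusion}\label{sec:conc}
ERID recovers innovative dynamics in the limit of an infinite buffer. We have shown that no choice of protocol factor gives their guarantee in null-stable games without this limit. Every finite-buffer rule has a non-convergent orbit in a null-stable normal form game. It also fails, with probability close to one, in a two-player zero-sum game with private signals where the BNN and Smith dynamics converge globally.

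Two questions remain open: i) whether failure from an open set of initial policies can always be obtained in normal form games with a bounded number of players, and ii) how fast the smallest worst-case long-run $\NC$ decreases with $K$, under a fixed normalization of the protocol factors.

\end{document}
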